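# Spectral Bias Outside the Training Set Without a Stopping Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks learn the eigenfunctions of the Neural Tangent Kernel at rates given by their eigenvalues. Outside the training set, and for general targets, this is known only up to a stopping time. We show that whether the stopping time can be removed depends on the smoothness of the activation.

Suppose the activation has a kink of any finite order, as ReLU and ELU do, and the inputs have a smooth positive density on a closed manifold of dimension at least three. Then, in the kernel regime, the top $k$ eigencomponents of the test residual of a deep network trained on $n$ samples follow the infinite-data dynamics with mean squared error $O(k/n)$ at every time, including at interpolation. The labels need only a second moment, so the target may be arbitrarily rough and the labels may be noisy. The rate is sharp.

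For analytic activations such as tanh, sigmoid and softplus, the stopping time is necessary. There are a density bounded above and below and a smooth noiseless target for which the top eigenfunction is first learned and then lost. Along a sequence of sample sizes, its final error is at least $\exp(n^{c})$.

## 1 Introduction

Overparameterized networks are commonly trained until they fit their data, and what they predict elsewhere is decided by the bias of the training procedure. One of the best documented biases is spectral: low frequencies are learned first (Rahaman et al., 2019). In the kernel regime the frequencies are replaced by the eigenfunctions of the Neural Tangent Kernel (NTK) of Jacot et al. (2018). Each eigenfunction is expected to be learned at a rate equal to its eigenvalue.

On the training set this description holds throughout training (Arora et al., 2019; Basri et al., 2020). Bowman and Montúfar (2022a,b) established it over the whole input space, for targets that need not belong to the reproducing kernel Hilbert space (RKHS). Their bounds end at a stopping time, which they identify as the limitation of their approach.

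There is reason to doubt that this limitation can be lifted. A wide ReLU network that interpolates noisy labels in fixed dimension is inconsistent (Haas et al., 2023), so its full residual cannot follow the idealized dynamics forever. This leaves open the question that matters for spectral bias: *once the top eigenfunctions have been learned, do they stay learned while the network memorizes its sample?* A bound on the total test error cannot answer it, because that error does not tend to zero.

We answer the question for deep fully connected networks in the kernel regime. The answer is yes if the activation has a kink, and no in general if it is analytic.

### 1.1 Our Contributions

- For kinked activations we prove spectral bias outside the training set for all $t\in[0,\infty]$, at the sharp rate $k/n$. When the input density is smooth, nothing is required of the labels beyond a second moment (Theorem 3.3).
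- For noiseless labels we deduce that the entire test residual follows the idealized dynamics uniformly in time, for every square-integrable target (Corollary 3.5). The projected bound also transfers to ReLU networks of polynomial width (Corollary 3.7).
- For every analytic activation and every depth, we show that training to convergence can destroy even the first eigencomponent of a smooth noiseless target (Theorem 3.4).

### 1.2 Related Work

**Kernel dynamics and early stopping.** Boix-Adserà and Littwin (2023) determine how long a general rescaled model follows its linearization. Nguyen and Mücke (2023), Li et al. (2024a) and Zhou et al. (2026a,b) obtain minimax rates for wide networks, using early stopping and source conditions on the target. The dependence of the NTK spectrum on the activation is described by Bietti and Bach (2021) and Holzmüller and Schölpple (2025).

**Interpolation in fixed dimension.** Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) prove inconsistency of kernel interpolation. Mallinar et al. (2022) predict bounded risk for power-law spectra, and Barzilai and Shamir (2024) prove upper bounds that may grow with $n$. These results concern the total risk. Errors of individual modes are predicted by the nonrigorous calculations of Canatar et al. (2021) and Simon et al. (2023). Tuo and Zou (2024) study linear functionals of kernel regression with a positive ridge and smooth targets. The instability of interpolation by analytic functions is classical; see Platte et al. (2011).

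**Scattered data approximation.** Hangelbroek et al. (2010) prove decay of Lagrange functions for quasi-uniform points. We use local sampling inequalities in the style of Narcowich et al. (2005). Like Krieg and Sonnleitner (2024), we avoid logarithms by working with local rather than maximal gaps in the sample.

## 2 Preliminaries

### 2.1 Notation

The input space $X$ is a closed connected smooth $d$-dimensional submanifold of the unit sphere of $\mathbb R^{d_0}$. Its normalized volume is $dx$, and $|x-z|$ denotes Euclidean distance. We write $\rho$ both for the input distribution and for its density. The norm of $L^2(X,\rho)$ is $\|\cdot\|_\rho$, and that of the Sobolev space $H^a(X)$ is $\|\cdot\|_a$. The pairings $\langle u,v\rangle=\int uv\,dx$ and $\langle u,v\rangle_\rho=\int uv\,d\rho$ are bilinear. Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the kernel, $X$ and $\rho$.

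### 2.2 NTK Dynamics

The data $(x_i,y_i)_{i\le n}$ are i.i.d. copies of $(x,y)$ with $x\sim\rho$, and the target is $f^*(x)=\mathbb E[y\mid x]$. With antisymmetric initialization, gradient flow on the squared loss has the infinite-width limit
$$\partial_tf_t=-\frac1n\sum_{i=1}^nK(\cdot,x_i)\big(f_t(x_i)-y_i\big),\qquad f_0=0,$$
where $K$ is the NTK. As $t\to\infty$, $f_t$ converges to the minimum norm interpolant $f_\infty$. The test residual is $r_t=f_t-f^*$, and $G=(K(x_i,x_j))_{i,j}$ is the Gram matrix.

Let $Tv=\int K(\cdot,x)v(x)\,d\rho(x)$. Denote its eigenvalues by $\sigma_1\ge\sigma_2\ge\cdots$, its orthonormal eigenfunctions by $\phi_j$, and the projection onto the first $k$ of them by $P_k$. With infinite data the residual would be $e^{-tT}r_0$. We study the deviation
$$\Delta_t:=r_t-e^{-tT}r_0,\qquad \Delta_\infty:=r_\infty .$$

### 2.3 Applicable Architectures

We consider fully connected networks with $L\ge1$ hidden layers, activation $\omega$, and input $(x,1)/\sqrt2$. Set $\Sigma_0=\Theta_0=(1+x\cdot x')/2$ and
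$$\Sigma_l=\mathbb E[\omega(U)\omega(V)],\qquad \dot\Sigma_l=\mathbb E[\omega'(U)\omega'(V)],\qquad \Theta_l=\Sigma_l+\dot\Sigma_l\Theta_{l-1},\tag{1}$$
where $(U,V)$ is centered Gaussian with the covariance that $\Sigma_{l-1}$ assigns to $(x,x')$. The NTK is $K=\Theta_L$. We also allow positive rescalings and the addition of a nonnegative constant, which accounts for an output bias.

**Definition 2.1.** The activation is *kinked* if it is continuous, is $C^\infty$ on $(-\infty,0]$ and on $[0,\infty)$ with derivatives of polynomial growth, and has one-sided derivatives at $0$ that differ at some finite order. It is *analytic* if $\omega'$ is nonconstant and extends to a bounded holomorphic function on a strip around $\mathbb R$.

ReLU, its integer powers, leaky ReLU, ELU, SELU and softsign are kinked. Tanh, sigmoid, softplus, GELU, SiLU and sine are analytic.

In both cases $\omega$ is not a polynomial, so Hermite expansion in (1) gives
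$$K=\sum_{i\ge0}a_i\Sigma_0^{\,i},\qquad a_i\ge0,\quad a_i>0\text{ infinitely often}.\tag{2}$$
Every power of $x\cdot x'$ therefore has a positive coefficient in $K$. By density of polynomials, $T$ is injective and $G$ is invertible for distinct inputs.

## 3 Main Results

Our positive results use the following assumptions. All proofs are in the appendix.

**Assumption 3.1.** The dimension satisfies $d\ge3$, and the density $\rho$ is bounded above and below by positive constants.

**Assumption 3.2.** The activation is kinked and $\mathbb Ey^2<\infty$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. Put $\beta_n=0$ if the density is $C^\infty$, and otherwise put*
$$\beta_n=\sum_{j\ge1}\min\{1,j/n\}^2\langle f^*,\phi_j\rangle_\rho^2 .$$
*There is $n_0=n_0(K,X,\rho)$ such that for all $n\ge n_0$ and $k\ge1$,*
$$\sup_{t\in[0,\infty]}\mathbb E\|P_k\Delta_t\|_\rho^2\le C\Big(\frac kn\,\mathbb Ey^2+\beta_n\Big),\tag{3}$$
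$$\mathbb E\sup_{t\in[0,\infty]}\|P_k\Delta_t\|_\rho^2\le C\log^2(n)\Big(\frac kn\,\mathbb Ey^2+\beta_n\Big).\tag{4}$$
*Conversely, if $\operatorname{Var}(y\mid x)\ge\varsigma^2$, then*
$$\mathbb E\langle\Delta_\infty,\phi_j\rangle_\rho^2\ge\frac{\varsigma^2}{4n}\qquad\text{for every }j\le cn.\tag{5}$$

We have $\beta_n\to0$ for every target. Also $\beta_n\lesssim\|f^*\|_{d/2}^2/n$ by Lemma A.1. So the rate is $k/n$ as soon as *either* the density or the target is smooth. For analytic activations, a smooth target does not suffice.

**Theorem 3.4.** *Let the activation be analytic, let $L,d\ge1$, and let $X=\mathbb S^d$. There exist a density $\rho$, bounded above and below and smooth on each of two hemispheres, and a target $f^*\in C^\infty(X)$ with the following property. For the noiseless labels $y_i=f^*(x_i)$, along a sequence $n\to\infty$,*
$$\mathbb P\Big(|\langle r_\infty,\phi_1\rangle_\rho|\ge\exp\big(c\,n^{1/(3d)}\big)\Big)\to1 .$$

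### 3.1 Interpretation and Consequences

**Noiseless labels.** Without noise, the projection can be dropped.

**Corollary 3.5.** *Under Assumptions 3.1 and 3.2, if $y=f^*(x)$ with $f^*\in L^2(X,\rho)$, then*
$$\mathbb E\sup_{t\in[0,\infty]}\|r_t-e^{-tT}r_0\|_\rho^2\to0\qquad(n\to\infty).$$

**Noisy labels.** Summing (5) over $j\le cn$ shows that the final test error does not vanish. Together, (3) and (5) say where that error lies. For a smooth density and every $k\le cn$, the first $k$ modes carry an error of exact order $k/n$. This is also the order obtained by estimating their coefficients with the sample means $\frac1n\sum_iy_i\phi_j(x_i)$, although the network is given neither $\rho$ nor the $\phi_j$. Not every interpolation rule behaves this way. Nearest neighbor estimates of linear functionals are in general not root-$n$ consistent in high dimension (Abadie and Imbens, 2006).

**Observation 3.6.** *With a kinked activation, memorizing the sample leaves the top eigencomponents accurate at the parametric rate. With an analytic activation, it can erase them.*

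**Finite width.** Consider the mirrored ReLU network of Li et al. (2024a), with $L\ge2$ hidden layers of comparable widths, all at least $m$. On unit inputs its NTK is $2\Theta_L+1$ with $\omega=\sqrt2\max\{0,\cdot\}$. Their Section 3.2 proves the following. If $m$ exceeds a polynomial in $n$, $\lambda_{\min}(G)^{-1}$, $\|(y_i)\|_2$, $1/\varepsilon$ and $\log(1/\delta)$, then with probability at least $1-\delta$ over the initialization,
$$\sup_{t\ge0}\ \sup_{|x|\le1}|f(x;\theta_t)-f_t(x)|\le\varepsilon.\tag{6}$$

**Corollary 3.7.** *Let Assumption 3.1 hold with a smooth density, and let $\mathbb Ey^2\le1$, $k\ge1$ and $n\ge n_0$. If $m\ge\operatorname{poly}(n,1/\delta)$, then with probability at least $1-\delta-Cn^{-10}$ this network satisfies*
$$\sup_{t\ge0}\big\|P_k\big(f(\cdot;\theta_t)-f^*-e^{-tT}r_0\big)\big\|_\rho^2\le\frac{Ck\log^2n}{\delta n}.$$

### 3.2 Technical Comparison to Prior Work

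For bounded noiseless targets, Bowman and Montúfar (2022b) bound $\|P_k\Delta_t\|_\rho^2$ for $t\le t_{\max}$. However wide the network is, their bound is of order $\sigma_k^{-2}t_{\max}/\sqrt n$, up to logarithms. It comes from a covering argument on a parameter ball whose radius grows with $t_{\max}$. Bound (3) has no horizon, improves $n^{-1/2}$ to $n^{-1}$, replaces $\sigma_k^{-2}$ by $k$, and allows label noise and ReLU. Their result covers more architectures and input distributions, and allows width linear in $n$.

Their hypotheses admit tanh, sigmoid and softplus. By Theorem 3.4, these hypotheses cannot give a bound without a stopping time, even at infinite width. The obstruction is present with a fixed kernel and is unrelated to kernel adaptation. It is also invisible on the training set, where the residual decreases to zero.

## 4 Proof Sketch

**From gradient flow to ridge regression.** A contour integral writes $f_t$ as a bounded superposition of ridge estimators with complex ridge $\lambda$. This device is standard for parabolic equations and was used for kernel methods by Li et al. (2024b). We need estimates that are uniform as $\lambda\to0$.

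**Locality and variance.** For a kinked activation, the inverse of the kernel operator is a pseudodifferential operator of finite order. A commutator argument in the spirit of Combes and Thomas (1973) shows that the influence of each sample is localized near that sample and has $L^1$ norm of order $1/n$. The Efron–Stein inequality turns this into variance $k/n$. Clusters of nearby inputs have large influence, but their contribution is integrable when $d\ge3$.

**Bias.** A leave-one-out identity shows that the $j$-th mode of the target creates bias $O(j/n)$. This does not control rough targets. For those, we move the sample by flows that preserve $\rho$, which is equivalent to perturbing the kernel. The mean estimator depends holomorphically on the kernel, with bounds independent of $n$. It follows that, on average, high modes leak very little into low modes.

**Analytic activations.** Here the interpolant extrapolates accurately from a densely sampled region into a sparsely sampled one. It must then reproduce a polynomial that is large in the sparse region but exponentially small at every input. This forces exponentially large Lagrange functions. An anti-concentration argument transfers their size to the top eigencomponent.

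## 5 Conclusion and Future Directions

In the kernel regime, spectral bias outside the training set lasts for all of training when the activation has a kink, and can be transient when the activation is analytic. It would be interesting to know whether feature learning protects analytic networks from this instability.

**Limitations.** Our finite-width guarantee requires polynomial width. Theorem 3.3 does not cover $d\le2$ or manifolds with boundary, and its constants depend on $d$. Theorem 3.4 uses a density with a jump and a subsequence of sample sizes. We do not know whether analytic activations also fail for the uniform distribution.

# Appendix

- Appendix A identifies the inverse of the kernel operator for a kinked activation.
- Appendix B proves that the influence of a sample is localized.
- Appendix C bounds the variance and bias of the ridge estimators.
- Appendix D proves Theorem 3.3 and its corollaries.
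- Appendix E proves Theorem 3.4.

Appendices A–D use Assumptions 3.1 and 3.2 and the standard pseudodifferential calculus on closed manifolds (Shubin, 2001).

## A The Kernel of a Kinked Network

Let $j_0\ge1$ be the first order at which the one-sided derivatives of $\omega$ differ. Set
$$\nu=j_0-\tfrac12,\qquad s=\tfrac d2+\nu .$$

**Lemma A.1.** *The operator $\mathcal Kv=\int K(\cdot,x)v(x)\,dx$ has an inverse $A$ that is pseudodifferential of order $2s$. The RKHS is $H^s$, with squared norm $\langle Av,\bar v\rangle\asymp\|v\|_s^2$. Moreover,*
$$\sigma_j\asymp j^{-2s/d},\qquad \|v\|_a^2\asymp\sum_jj^{2a/d}|\langle v,\phi_j\rangle_\rho|^2\quad(0\le a\le2s),\tag{7}$$
$$\|P_kv\|_\rho\lesssim\sqrt k\,\|v\|_{L^1}.\tag{8}$$

*Proof.* Let $F_\chi(\theta)=\mathbb E[\chi(U)\chi(V)]$, where $U,V$ have variance $q$ and correlation $\cos\theta$, and $\chi$ is $\omega$ or one of its piecewise derivatives. Pass to polar coordinates and split the angular integral at $\pm\pi/2$ and $\theta\pm\pi/2$. This shows that $F_\chi\in C^\infty[0,\pi]$.

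If $\chi$ jumps by $J\ne0$ at the origin, then
$$F_\chi(0)-F_\chi(\theta)=\tfrac12\mathbb E(\chi(U)-\chi(V))^2=\frac{J^2}{2\pi}\theta+o(\theta).$$
If $\chi$ is continuous, Gaussian integration by parts gives $F_\chi'=-q\sin\theta\,F_{\chi'}$. Hence the first odd Taylor term of $F_{\omega'}$ at $0$ has order $2\nu$ and sign $(-1)^{j_0}$. That of $F_\omega$ has order $2\nu+2$.

Put $r=|x-x'|$, and let $\theta_l$ be the correlation angle of $\Sigma_l$. Then
$$\sin(\theta_0/2)=r/\sqrt8,\qquad 2\sin^2(\theta_l/2)=1-F_\omega(\theta_{l-1})/F_\omega(0).$$
For $r>0$ we have $0<\theta_l<\pi$, because $\omega$ is nonconstant. By induction, $\theta_l/r$ is smooth on $[0,2]$, is positive at $0$, and has no odd Taylor term of order below $2\nu$.

As a function of $r$, each $\Sigma_l$ therefore has no odd term of order at most $2\nu$. The first odd term of each $\dot\Sigma_l$ has order $2\nu$ and sign $(-1)^{j_0}$. All these functions are positive at $0$, so the terms of order $2\nu$ do not cancel in (1). Separating even and odd parts gives
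$$K=\kappa_1(r^2)+r^{2\nu}\kappa_2(r^2),\qquad \kappa_1,\kappa_2\text{ smooth},\quad\kappa_2(0)\ne0 .$$

Since $2\nu$ is odd, the Fourier transform of $|u|^{2\nu}$ on $\mathbb R^d$ is a nonzero multiple of $|\xi|^{-2s}$ away from the origin. Thus $\mathcal K$ is an elliptic pseudodifferential operator of order $-2s$. It is positive and injective by (2), which proves the claims about $A$.

The operator $T=\mathcal K\rho$ is an isomorphism from $L^2$ to $H^{2s}$. Weyl's law, the min-max principle and interpolation now give (7). For $v$ in the range of $P_k$,
$$\|v\|_\infty\lesssim\|v\|_s^{d/2s}\|v\|_0^{1-d/2s}\lesssim\sqrt k\,\|v\|_\rho .$$
Duality gives (8). ∎

## B Green Functions on a Random Sample

### B.1 Regression with a Complex Ridge

Let $\Lambda=\{\lambda\ne0:|\arg\lambda|\le3\pi/4\}$. For $\lambda\in\Lambda$ and $z\in X$ define
$$h_0=n^{-1/d},\qquad h=\min\big\{1,\max\{h_0,|\lambda|^{1/2s}\}\big\},\qquad w_z(x)=1+\frac{|x-z|}h .$$
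Fix $N=\lfloor d/2\rfloor+1$. Then $2N\ge d+1$ and $\int w_z^{-2N}dx\lesssim h^d$. All estimates below are uniform in $n$ and $\lambda$.

For a multi-index $\gamma\in\mathbb N^{d_0}$, let $\operatorname{ad}^\gamma A$ be the iterated commutator of $A$ with the ambient coordinate functions. Its Schwartz kernel is $(x-x')^\gamma A(x,x')$ and its order is $2s-|\gamma|$. So $A$ belongs to the complex Banach space $\mathcal B$ of operators for which
$$\|\tilde A\|_{\mathcal B}=\max_{|\gamma|\le N+1}\|\operatorname{ad}^\gamma\tilde A\|_{H^{s-|\gamma|}\to H^{-s}}<\infty .$$
Fix a ball $\mathcal U\subset\mathcal B$ around $A$ so small that, for $\tilde A\in\mathcal U$, the number $\langle\tilde Av,\bar v\rangle$ has modulus $\asymp\|v\|_s^2$ and argument in $[-\pi/8,\pi/8]$. This appendix holds uniformly over $\tilde A\in\mathcal U$. In later sections $\tilde A=A$, except in Lemma C.4.

For a finite set $Y\subset X$ and $u,v\in H^s$, put
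$$b_Y(u,v)=\langle\tilde Au,v\rangle+\frac1{n\lambda}\sum_{x\in Y}u(x)v(x),$$
$$\|v\|_Y^2=\|v\|_s^2+\frac1{n|\lambda|}\sum_{x\in Y}|v(x)|^2,\qquad p_Y(z)=\sup_{v\ne0}\frac{|v(z)|}{\|v\|_Y}.$$
The two terms of $b_Y(v,\bar v)$ lie in a sector of opening at most $7\pi/8$ that contains $\bar\lambda$. Hence $|b_Y(v,\bar v)|\asymp\|v\|_Y^2$. By Lax–Milgram there is a unique $g=g_{Y,z}$ with $b_Y(g,v)=v(z)$ for all $v$. Since $\overline{g(z)}=b_Y(g,\bar g)$ lies in the same sector,
$$\|g\|_Y\asymp p_Y(z),\qquad|g(z)|\asymp p_Y(z)^2,\qquad|n\lambda+g(z)|\asymp n|\lambda|+p_Y(z)^2 .\tag{9}$$

For $z\notin Y$, define the influence function
$$u_{Y,z}=\frac{g_{Y,z}}{n\lambda+g_{Y,z}(z)}.$$
It satisfies $b_{Y\cup\{z\}}(u_{Y,z},v)=v(z)/(n\lambda)$.

For a subset $Y$ of the sample $S=\{x_1,\dots,x_n\}$, let $f_Y$ solve $b_Y(f_Y,v)=\frac1{n\lambda}\sum_{x_j\in Y}y_jv(x_j)$. When $\tilde A=A$, the function $f^\lambda:=f_S$ is the ridge estimator $K(\cdot,S)(G+n\lambda)^{-1}(y_i)_i$. Uniqueness of solutions gives
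$$f_Y=\sum_{x_j\in Y}y_j\,u_{Y\setminus\{x_j\},x_j},\qquad f_{Y\cup\{x_i\}}-f_Y=\big(y_i-f_Y(x_i)\big)u_{Y,x_i},\tag{10}$$
$$g_{Y,z}-g_{Y\cup\{x\},z}=g_{Y,z}(x)\,u_{Y,x}.\tag{11}$$

### B.2 Gaps and Clusters

Fix $\epsilon=1/(4N+12)$. Let $R_Y(z)$ be the least $R\ge1$ such that, for all $v\in H^s$ and $x\in X$,
$$\int|v|^2w_z^{-\epsilon}\le R\,h^{2s}\|v\|_Y^2,\qquad \#\big(Y\cap B(x,h)\big)\le R\,nh^d\,w_z(x)^\epsilon .\tag{12}$$
Since $w_z\le w_z(z')\,w_{z'}$ and $nh^d\ge1$,
$$R_Y(z')\le R_Y(z)\,w_z(z')^\epsilon,\qquad R_{Y\cup\{x\}}(z)\le2R_Y(z).\tag{13}$$
We also define a quantity that does not depend on $\lambda$:
$$W_Y(z)=h_0^\nu\inf\{\|v\|_s:\ v(z)=1,\ v|_Y=0\}.$$
It satisfies $W_Y(z)\ge h_0^\nu/p_Y(z)$.

**Lemma B.1.** *Let $Y$ consist of between $n/2$ and $n$ i.i.d. points from $\rho$, with $n\ge n_0$. For every $z\in X$ and $q<\infty$,*
$$\mathbb E\sup_{\lambda\in\Lambda}R_Y(z)^q\le C_q,\qquad \mathbb E\,W_Y(z)^{5/2}\le C .$$

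*Proof.* Cover $X$ by finitely many coordinate images of $[0,1]^d$, and consider their dyadic subcubes $Q$, of side $r_Q$. Fix a large integer $J$ and a small $c'>0$. Call $Q$ *good* if each of its dyadic subcubes of side $2^{-J}r_Q$ contains at least $c'nr_Q^d$ points of $Y$. By Chernoff's bound, $Q$ is bad with probability at most $Ce^{-cnr_Q^d}$.

On a good cube,
$$\int_Q|v|^2\lesssim r_Q^{2s}|v|_{H^s(Q)}^2+\frac1n\sum_{x\in Y\cap Q}|v(x)|^2,\tag{14}$$
where $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. To see this, use the Bramble–Hilbert lemma and Sobolev embedding to find a polynomial $P$ of degree less than $s$ with $\sup_Q|v-P|\lesssim r_Q^\nu|v|_{H^s(Q)}$. For large $J$, Markov's polynomial inequality gives $|P|\ge\frac12\sup_Q|P|$ throughout one of the subcubes. Averaging $|P|^2$ over the points of $Y$ in that subcube proves (14).

Starting from the initial cubes, subdivide a cube whenever all its children are good and have side at least $h$. Each terminal cube is either initial, or is good with $r_Q^{2s}\ge|\lambda|$. Squared seminorms are superadditive over disjoint cubes, so
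$$\sum_{Q\text{ terminal}}r_Q^{-2s}\int_Q|v|^2\lesssim\|v\|_Y^2 .$$
A terminal cube has $r_Q<2h$ or has a bad child. Thus, for every $\lambda$, the first inequality in (12) holds with
$$R=C+C\max\Big\{(r_Q/h_0)^{2s}\big(1+\operatorname{dist}(z,Q)/r_Q\big)^{-\epsilon}:\ r_Q\ge2h_0,\ Q\text{ has a bad child}\Big\}.$$
A ball of radius $h$ is covered by boundedly many cubes of side in $[h,2h)$. So the second inequality holds with
$$R=C+C\max_{r_Q\ge h_0}\Big(\frac{\#(Y\cap Q)}{nr_Q^d}-C'\Big)_+\big(1+\operatorname{dist}(z,Q)/r_Q\big)^{-\epsilon}.$$
For large $C'$, Chernoff's bound shows that the positive part has $q$-th moment at most $C_qe^{-cnr_Q^d}$.

Take $q>d/\epsilon$ and bound the $q$-th power of each maximum by a sum. The factors $(1+\operatorname{dist}(z,Q)/r_Q)^{-q\epsilon}$ have bounded sum over the cubes of a given side $r$. What remains is $\sum_r(r/h_0)^{2sq}e^{-c(r/h_0)^d}$ over dyadic $r\ge h_0$, which is bounded. This proves the first claim.

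For the second claim, fix an integer $m$ with $(m+1)d>3\nu$. Let $\delta_1\le\delta_2\le\cdots$ be the geodesic distances from $z$ to the points of $Y$, and put $r=\min\{h_0,\delta_{m+1}\}$. Use normal coordinates $\xi$ at $z$, in which the nearby points are $\xi_i$. Let $\chi$ be a smooth bump supported in the unit ball with $\chi(0)=1$. The function
$$v(\xi)=\chi(\xi/r)\prod_{\delta_i<r}\big(1-\xi\cdot\xi_i/\delta_i^2\big)$$
equals $1$ at $z$ and vanishes on $Y$. Scaling gives
$$W_Y(z)\lesssim(h_0/r)^\nu\prod_{i\le m}\frac{\delta_{m+1}}{\delta_i}.$$
Given $\delta_{m+1}$, the $m$ nearer points, taken in random order, are i.i.d. from $\rho$ restricted to the ball of that radius. Since $5/2<d$, the product has bounded conditional moment of order $5/2$. Finally, $\mathbb P(\delta_{m+1}\le\tau h_0)\lesssim\tau^{(m+1)d}$, so $\mathbb E(h_0/r)^{5\nu/2}\lesssim1$. ∎

### B.3 Decay of the Green Function

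Write $q_\alpha(x)=((x-z)/h)^\alpha$ for $\alpha\in\mathbb N^{d_0}$.

**Lemma B.2.** *Let $g=g_{Y,z}$ and $R=R_Y(z)$. For $|\alpha|\le N$,*
$$\|q_\alpha g\|_Y+h^{-s}\|q_\alpha g\|_0\lesssim R^{N+1}\|g\|_Y .$$

*Proof.* Put
$$m_i=\max_{|\alpha|\le i}\|q_\alpha g\|_Y,\qquad \zeta_i=h^{-s}\max_{|\alpha|\le i}\|q_\alpha g\|_0 .$$
Cauchy–Schwarz gives $\|v\|_0^4\le\int|v|^2w_z^{-1}\cdot\int w_z^2|v|^2w_z^{-1}$. We have $w_z^{-1}\le w_z^{-\epsilon}$ and $w_z^2\le2\sum_{|\alpha|\le1}q_\alpha^2$. So (12) yields
$$\zeta_{i-1}^2\lesssim R\,m_{i-1}m_i.\tag{15}$$

Let $|\alpha|=i$ with $1\le i\le N+1$, and set $v=q_\alpha g$. Since $q_\alpha(z)=0$, we have $b_Y(g,q_\alpha\bar v)=0$. Subtracting this from $b_Y(v,\bar v)$ cancels the sums over $Y$. The binomial formula then gives
$$b_Y(v,\bar v)=\big\langle(\tilde Aq_\alpha-q_\alpha\tilde A)g,\bar v\big\rangle=-\sum_{0\ne\gamma\le\alpha}\binom\alpha\gamma h^{-|\gamma|}\big\langle(\operatorname{ad}^\gamma\tilde A)\,q_{\alpha-\gamma}g,\bar v\big\rangle .$$
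Therefore
$$\|v\|_Y\lesssim\sum_{0\ne\gamma\le\alpha}h^{-|\gamma|}\|q_{\alpha-\gamma}g\|_{s-|\gamma|}.$$

If $|\gamma|\le s$, interpolation between $H^s$ and $L^2$ bounds the corresponding term by $C(m_{i-1}+\zeta_{i-1})$.

Otherwise put $a=|\gamma|-s>0$. Since $|\gamma|\le N+1$, $s\ge(d+1)/2$ and $d\ge3$, we have $a<d/2$. The dual form of Hardy's inequality, $\|\varphi\|_{-a}\lesssim\||x-z|^a\varphi\|_0$, bounds the term by $Ch^{-s}\|w_z^aq_{\alpha-\gamma}g\|_0$. This is at most $C\zeta_{i-1}$, because $a\le|\gamma|-1$.

With (15) we obtain $m_i\lesssim m_{i-1}+\sqrt{Rm_{i-1}m_i}$, and hence $m_i\lesssim Rm_{i-1}$. Iterate up to $i=N+1$ and apply (15) once more. ∎

**Corollary B.3.** *Write $R=R_Y(z)$, $p=p_Y(z)$, $u=u_{Y,z}$ and $\Omega=\min\{1+W_Y(z),\,h^\nu/p\}$. Then*
$$p^2\lesssim Rh^{2\nu},\qquad\|u\|_Y\lesssim\frac{R\,\Omega}{nh^{d+\nu}},\qquad\|u\|_{L^1}\lesssim h^{d/2}\|w_z^Nu\|_0\lesssim\frac{R^{N+2}\,\Omega}n .$$

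*Proof.* On a cube $Q\ni z$ of side comparable to $h$, the Sobolev inequality reads
$$|v(z)|^2\lesssim h^{2\nu}\|v\|_s^2+h^{-d}\int_Q|v|^2 .$$
With (12), this gives the first bound.

By (9), $\|u\|_Y\lesssim p/(n|\lambda|+p^2)$. If $h=h_0$, then $nh^d=1$, and this ratio is at most $1/p\le\Omega h^{-\nu}$. If $h>h_0$, then $|\lambda|\ge h^{2s}$, and the ratio is at most $(p/h^\nu)/(nh^{d+\nu})$. In that case the first bound gives $p/h^\nu\lesssim R\min\{1,h^\nu/p\}\le R\Omega$. This proves the second bound.

The third follows from Cauchy–Schwarz and Lemma B.2, since $u$ is a multiple of $g$ and $s+d/2=d+\nu$. ∎

## C Variance and Bias

### C.1 Variance

By (10), the effect of adding a sample is a product of two factors, and both can be large near a cluster. The next lemma bounds them together.

**Lemma C.1.** *Let $Y=S$ or $Y=S\setminus\{x_n\}$. There are functions $Z_j$ of the inputs, not depending on $\lambda$, with $\mathbb E[Z_j^{9/8}\mid x_j,y_j]\le C$, such that*
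$$\|f_Y\|_0^2\lesssim\int R_Y(x)^{2N+4}\,\frac{h^{2\nu}|f_Y(x)|^2}{p_Y(x)^2}\,dx\le\frac1n\sum_{x_j\in Y}y_j^2Z_j .$$

*Proof.* The first inequality follows from $p_Y^2\lesssim R_Yh^{2\nu}$.

For the second, cover $X$ by balls $B=B(x_B,h)$ whose doubles have bounded overlap. Choose smooth cutoffs $\eta_B$ at scale $h$, equal to $1$ on $B$ and supported in its double. The definition of $p_Y$ gives
$$\sum_B\sup_B\frac{|v|^2}{p_Y^2}\le\sum_B\|\eta_Bv\|_Y^2\lesssim\|v\|_Y^2+h^{-2s}\|v\|_0^2 .\tag{16}$$
The last step holds for integer Sobolev orders by the Leibniz rule. It extends to all orders by interpolating the norms $\|v\|_a+h^{-a}\|v\|_0$.

Put $Y_j=Y\setminus\{x_j\}$, $u_j=u_{Y_j,x_j}$, $R_j=R_{Y_j}(x_j)$, $W_j=W_{Y_j}(x_j)$, and
$$\vartheta_j(x)=\big(|x-x_j|/h\big)^2+\big(|x-x_j|/h\big)^{2N}.$$
Apply (16) to $v=q_\alpha u_j$, with center $x_j$ and $1\le|\alpha|\le N$. These functions vanish at $x_j$, so $\|v\|_Y=\|v\|_{Y_j}$. Lemma B.2 and Corollary B.3 give
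$$\sum_B\sup_B\frac{\vartheta_j|u_j|^2}{p_Y^2}\lesssim\frac{R_j^{2N+4}(1+W_j)^2}{n^2h^{2d+2\nu}}.\tag{17}$$

By (10) and Cauchy–Schwarz,
$$R_Y^{2N+4}|f_Y|^2\le\Big(\sum_jy_j^2R_j^{2N+5}\vartheta_j|u_j|^2\Big)F,\qquad F=\sum_j\frac{R_Y^{2N+4}}{R_j^{2N+5}\vartheta_j}.$$
By (13), $R_Y\lesssim R_Y(x_B)$ on $B$, and $R_Y(x_B)\lesssim R_j\,w_{x_B}(x_j)^\epsilon$. Since $d\ge3$, we also have $\int_B\vartheta_j^{-1}\lesssim h^dw_{x_B}(x_j)^{-2N}$. Using the counting bound in (12),
$$\int_BF\lesssim\frac{h^d}{R_Y(x_B)}\sum_jw_{x_B}(x_j)^{-2N+(2N+5)\epsilon}\lesssim nh^{2d}\sum_{B'}w_{x_B}(x_{B'})^{-2N+1/2}\lesssim nh^{2d}.$$

Combining this with (17) proves the inequality with $Z_j=C(1+W_j)^2\sup_\lambda R_j^{4N+9}$. The set $Y_j$ is independent of $(x_j,y_j)$, so Lemma B.1 and Hölder's inequality give the moment bound. ∎

**Lemma C.2.** *For every $k$, $\ \mathbb E\|P_k(f^\lambda-\mathbb Ef^\lambda)\|_\rho^2\lesssim\frac kn\,\mathbb Ey^2$.*

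*Proof.* Let $Y=S\setminus\{x_n\}$. Apply the Efron–Stein inequality to each coordinate, and then use (8) and (10). The variance is at most
$$n\,\mathbb E\|P_k(f_S-f_Y)\|_\rho^2\lesssim nk\,\mathbb E\Big[\big(y_n^2+|f_Y(x_n)|^2\big)\|u_{Y,x_n}\|_{L^1}^2\Big].$$
For the term containing $y_n^2$, use Corollary B.3 with $\Omega\le1+W_Y(x_n)$, followed by Lemma B.1. For the other term, use $\Omega\le h^\nu/p_Y(x_n)$, integrate over $x_n$, and apply Lemma C.1. Both expectations are at most $Cn^{-2}\mathbb Ey^2$. ∎

### C.2 Bias

Let $Y$ consist of $n-1$ i.i.d. points. By (10), $\mathbb Ef^\lambda=Mf^*$, where
$$M\varphi=n\int\mathbb E[u_{Y,z}]\,\varphi(z)\,d\rho(z).$$
For any family of functions $k_z$, Cauchy–Schwarz and $\int w_z(x)^{-2N}dz\lesssim h^d$ give
$$\Big\|\int k_z\,\varphi(z)\,d\rho(z)\Big\|_\rho\lesssim h^{d/2}\sup_z\|w_z^Nk_z\|_0\,\|\varphi\|_\rho .\tag{18}$$
By Corollary B.3 and Lemma B.1, it follows that $\|M\|\lesssim1$ on $L^2(X,\rho)$. This holds uniformly over $\tilde A\in\mathcal U$. The bias operator
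$$\mathcal D=M-T(T+\lambda)^{-1}$$
is therefore uniformly bounded as well.

**Lemma C.3.** *For every $\varphi$, $\ \|\mathcal D\varphi\|_\rho^2\lesssim\sum_j\min\{1,j/n\}^2|\langle\varphi,\phi_j\rangle_\rho|^2$.*

*Proof.* Define $\mathcal G_{n-1}\varphi=\int\mathbb E[g_{Y,z}]\varphi(z)\,d\rho(z)$, and define $\mathcal G_n$ in the same way with $S$ in place of $Y$.

If the labels are $(T\varphi)(x_i)$, then
$$b_S(T\varphi-f_S,v)=\langle AT\varphi,v\rangle=\langle\varphi,v\rangle_\rho .$$
So $T\varphi-f_S=\int g_{S,z}\,\varphi(z)\,d\rho(z)$. Taking expectations gives $(I-M)T=\mathcal G_n$, and hence
$$\mathcal D=(\lambda M-\mathcal G_n)(T+\lambda)^{-1}.\tag{19}$$

We claim that $\|\lambda M-\mathcal G_n\|\lesssim h^{2\nu}/n$. First,
$$g_{Y,z}-n\lambda u_{Y,z}=g_{Y,z}(z)\,u_{Y,z},\qquad|g_{Y,z}(z)|\lesssim R_Y(z)h^{2\nu}.$$
So (18), Corollary B.3 and Lemma B.1 give $\|\mathcal G_{n-1}-\lambda M\|\lesssim h^{2\nu}/n$.

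Second, $b_Y$ is symmetric, so $g_{Y,z}(x)=g_{Y,x}(z)$. By (11),
$$\langle(\mathcal G_{n-1}-\mathcal G_n)\varphi,\psi\rangle_\rho=\int\mathbb E\big[\langle g_{Y,x},\varphi\rangle_\rho\langle u_{Y,x},\psi\rangle_\rho\big]\,d\rho(x).$$
Appendix B gives
$$\mathbb E\big[\|w_x^Ng_{Y,x}\|_0\,\|w_x^Nu_{Y,x}\|_0\big]\lesssim h^{s+\nu}\cdot\frac{h^{-d/2}}n=\frac{h^{2\nu}}n .$$
Also $\int\|w_x^{-N}\varphi\|_0\|w_x^{-N}\psi\|_0\,dx\lesssim h^d\|\varphi\|_0\|\psi\|_0$. Since $h\le1$, the claim follows.

For $j\le n$, (7) and the definition of $h$ give
$$|\sigma_j+\lambda|\gtrsim\max\{j^{-1/d},h\}^{2s}\ge h^{2\nu}/j .$$
Apply (19) to $P_n\varphi$, and use $\|\mathcal D\|\lesssim1$ on $(I-P_n)\varphi$. ∎

**Lemma C.4.** *If the density is $C^\infty$, then $\|P_k\mathcal D\|\lesssim\sqrt{k/n}$ for every $k$.*

*Proof.* We first show that the adjoint $M^*$, taken in $L^2(X,\rho)$, is uniformly bounded on $H^d$.

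Write $M[\tilde A]$ for the mean operator built from $\tilde A\in\mathcal U$. Each $u_{Y,z}$ is holomorphic in $\tilde A$, and the integrable majorant in Corollary B.3 does not depend on $\tilde A$. So $\tilde A\mapsto M[\tilde A]$ is a bounded holomorphic map into the operators on $L^2$. By Cauchy's estimates, its derivatives of each order at $A$ are bounded independently of $n$ and $\lambda$.

Let $V$ be a smooth vector field whose flow $\Phi_\tau$ preserves $\rho$. Then $U_\tau v=v\circ\Phi_\tau$ is unitary on $L^2(X,\rho)$. Define $A^\tau$ by $\langle A^\tau u,v\rangle=\langle AU_{-\tau}u,U_{-\tau}v\rangle$, that is,
$$A^\tau=\rho\,U_\tau(\rho^{-1}A)U_{-\tau}.$$
Differentiating in $\tau$ replaces $\rho^{-1}A$ by its iterated commutators with $V$, which again have order $2s$. Hence $\tau\mapsto A^\tau$ is a smooth curve in $\mathcal B$. This curve does not depend on $n$ or $\lambda$.

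Suppose $f$ is the estimator for the operator $A^\tau$, inputs $x_i$ and noiseless target $\varphi$. Then $U_{-\tau}f$ is the estimator for $A$, inputs $\Phi_\tau(x_i)$ and target $U_{-\tau}\varphi$. The two samples have the same law, so
$$U_\tau MU_{-\tau}=M[A^\tau].$$
The derivatives of $U_\tau M^*U_{-\tau}$ at $\tau=0$ are therefore uniformly bounded. Differentiating the identity $U_\tau M^*v=(U_\tau M^*U_{-\tau})U_\tau v$ a total of $d$ times gives
$$\|V^dM^*v\|_0\lesssim\|v\|_d .$$

There are finitely many such fields $V_i$ that span every tangent space. Indeed, in a chart where the measure has density $\tilde\rho$, the field $\tilde\rho^{-1}(\partial_b\chi\,\partial_a-\partial_a\chi\,\partial_b)$ preserves it for every compactly supported smooth $\chi$. These fields point in all coordinate directions, and $X$ is compact. The operator $\sum_iV_i^{2d}$ is then elliptic, and elliptic regularity yields $\|M^*v\|_d\lesssim\|v\|_d$.

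Now (7) with $a=d$ gives $\|(I-P_j)M^*P_k\|\lesssim k/j$. For $j\ge k$ we have $P_k\mathcal D(I-P_j)=P_kM(I-P_j)$. With Lemma C.3,
$$\|P_k\mathcal D\|\le\|\mathcal DP_j\|+\|P_kM(I-P_j)\|\lesssim\frac jn+\frac kj .$$
If $k\le n$, take $j=\lceil\sqrt{kn}\,\rceil$. If $k>n$, use $\|\mathcal D\|\lesssim1$. ∎

## D Proof of Theorem 3.3 and Its Corollaries

Put $\mathcal E=\frac kn\mathbb Ey^2+\beta_n$ and $\Delta^\lambda=f^\lambda-T(T+\lambda)^{-1}f^*$. Lemmas C.2–C.4 give
$$\mathbb E\|P_k\Delta^\lambda\|_\rho^2\lesssim\mathcal E\qquad(\lambda\in\Lambda).\tag{20}$$

Let $\Gamma_\delta$ be the boundary of $\Lambda\cap\{|\lambda|\ge\delta\}$, oriented upward. For $t,\mu>0$, the residue theorem gives
$$\frac1{2\pi i}\int_{\Gamma_\delta}\frac{e^{t\lambda}}{\lambda(\lambda+\mu)}\,d\lambda=\frac{1-e^{-t\mu}}\mu .$$
Apply this to the spectra of $G/n$ and $T$. Since $\Delta_t=f_t-(I-e^{-tT})f^*$, we get
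$$\Delta_t=\frac1{2\pi i}\int_{\Gamma_\delta}e^{t\lambda}\Delta^\lambda\,\frac{d\lambda}\lambda .\tag{21}$$

*Proof of (3).* For $\delta=1/t$, the integral $\int_{\Gamma_\delta}|e^{t\lambda}|\,|d\lambda/\lambda|$ is an absolute constant. Minkowski's inequality and (20) prove (3) for finite $t$. Fatou's lemma covers $t=\infty$. ∎

The same contours and Lemma C.1 give the pathwise bound
$$\sup_t\|\Delta_t\|_\rho^2\lesssim\|f^*\|_\rho^2+\frac1n\sum_jy_j^2Z_j .\tag{22}$$

*Proof of (4).* For $k>n$ the claim follows from (22), so assume $k\le n$. Put $t_1=n^{3+8\nu}$.

For all $t\le t_1$ use the single contour $\Gamma_{1/t_1}$, on which $|e^{t\lambda}|\le e$. Its part with $|\lambda|\le n$ has $\int|d\lambda/\lambda|\lesssim\log n$. On the remaining part, the definitions give $\mathbb E\|\Delta^\lambda\|_\rho^2\lesssim|\lambda|^{-2}\mathbb Ey^2$. Minkowski's inequality yields
$$\mathbb E\sup_{t\le t_1}\|P_k\Delta_t\|_\rho^2\lesssim\mathcal E\log^2n .$$

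Let $\mathcal S$ be the event that the inputs are $n^{-4}$-separated. Its complement has probability at most $Cn^{2-4d}\le Cn^{-10}$, also conditionally on any one pair $(x_j,y_j)$. By (22) and conditional Hölder, the complement contributes at most $Cn^{-10/9}\mathbb Ey^2$ to (4).

On $\mathcal S$, any vector $\mathbf v\in\mathbb R^n$ can be interpolated by bumps of radius $n^{-4}$. Since $\mathbf v^TG^{-1}\mathbf v$ is the least squared RKHS norm of an interpolant, this gives
$$\lambda_{\min}(G)\gtrsim n^{-1-8\nu}.\tag{23}$$
Both $t_1\lambda_{\min}(G)/n$ and $t_1\sigma_n$ are thus at least $cn$. On $\mathcal S$ we conclude that
$$\sup_{t\ge t_1}\|P_k(\Delta_t-\Delta_{t_1})\|_\rho^2\lesssim e^{-cn}\Big(\|f^*\|_\rho^2+\sum_iy_i^2\Big).$$
Taking expectations completes the proof. ∎

*Proof of (5).* Write $f_\infty=\sum_iy_iu_i$, where the Lagrange functions $u_i$ depend only on the inputs. Apply Lemma C.3 to $\varphi=\phi_j$ and let $\lambda\downarrow0$, using Lemma C.1 for domination. For $j\le cn$ this gives
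$$\mathbb E\sum_i\phi_j(x_i)\langle u_i,\phi_j\rangle_\rho\ge1-Cj/n\ge\tfrac12 .$$
Since $\mathbb E\sum_i\phi_j(x_i)^2=n$, Cauchy–Schwarz yields $\mathbb E\sum_i\langle u_i,\phi_j\rangle_\rho^2\ge1/(4n)$. Given the inputs, $\langle\Delta_\infty,\phi_j\rangle_\rho$ has variance at least $\varsigma^2\sum_i\langle u_i,\phi_j\rangle_\rho^2$. ∎

*Proof of Corollary 3.5.* Suppose first that $f^*\in H^s$. Both the empirical and the population flow contract the residual in the RKHS norm, so
$$\sup_t\|(I-P_k)\Delta_t\|_\rho^2\lesssim\sigma_{k+1}\|f^*\|_s^2 .$$
Also $\beta_n=O(1/n)$. Use (4), let $n\to\infty$, and then let $k\to\infty$.

In general, $\Delta_t$ is linear in $f^*$, and (22) gives $\mathbb E\sup_t\|\Delta_t\|_\rho^2\lesssim\|f^*\|_\rho^2$. The claim follows because $H^s$ is dense in $L^2$. ∎

*Proof of Corollary 3.7.* Apply Markov's inequality to (4) and to $\sum_iy_i^2$. On $\mathcal S$, insert (23) into the width requirement for (6), with $\varepsilon=n^{-1/2}$. A union bound finishes the proof. ∎

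## E Proof of Theorem 3.4

In this appendix $X=\mathbb S^d$, the activation is analytic, and $\mathcal H$ is the RKHS of $K$. Let $(Y_a)$ be an orthonormal basis of real spherical harmonics. Let $\mu_\ell$ be the eigenvalue of $\mathcal Kv=\int K(\cdot,x)v(x)\,dx$ in degree $\ell$.

### E.1 Choice of Scales

The $i$-th derivative of $\mathbb E[\omega(U)\omega(V)]$ with respect to the covariance is $\mathbb E[\omega^{(i)}(U)\omega^{(i)}(V)]$. By Cauchy's estimates it is at most $C^{i+1}i!^2$ in modulus, and the same holds for $\omega'$. This Gevrey bound is preserved by products and compositions. So the power series (2) satisfies it at $\Sigma_0=1$. Its coefficients are nonnegative, and hence $a_i\lesssim e^{-c\sqrt i}$.

By the Funk–Hecke formula, the degree-$\ell$ eigenvalue of $\Sigma_0^{\,i}$ is $c_{i,d}/\big((i-\ell)!\,(i+\ell+d-1)!\big)$ for $\ell\le i$, with $c_{i,d}>0$, and is zero for $\ell>i$. It is at most $1$. Consequently
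$$\mu_0\ge\mu_1\ge\cdots>0,\qquad\mu_\ell\lesssim e^{-c\sqrt\ell}.\tag{24}$$

For an integer $J$, let $\ell_*=\ell_*(J)$ maximize $\ell^{J+d+1}\sqrt{\mu_\ell}$ over $\ell\ge J$. We claim that $\ell_*\le J^3$ for infinitely many $J$. Otherwise, starting from a large $J_0$, the sequence $J_{i+1}=\ell_*(J_i)$ satisfies $J_{i+1}>J_i^3$ and $\mu_{J_{i+1}}\ge\mu_{J_i}J_{i+1}^{-4J_i}$. Then $-\log\mu_{J_i}=O(J_i^{1/3}\log J_i)$, which contradicts (24).

From now on, $J\to\infty$ along values with $J\le\ell_*\le J^3$. The degree-$\ell$ component of $v\in\mathcal H$ satisfies $\|v_\ell\|_\infty\lesssim\ell^{(d-1)/2}\sqrt{\mu_\ell}\,\|v\|_{\mathcal H}$. So the choice of $\ell_*$ gives
$$\sum_{\ell\ge J}\ell^J\|v_\ell\|_\infty\lesssim\ell_*^{J+d+1}\sqrt{\mu_{\ell_*}}\,\|v\|_{\mathcal H}.\tag{25}$$

### E.2 Large Lagrange Functions

Let $X_+$ and $X_-$ be complementary hemispheres. Let $u_i$ be the Lagrange functions of minimum norm interpolation at the inputs.

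**Lemma E.1.** *Given $0<c_0<C_0$, there are $\eta,c>0$ and sample sizes $n\asymp\ell_*^d$ with the following property. Suppose $c_0\le\rho\le C_0$ on $X_+$ and $\rho\le C_0\eta$ on $X_-$. Then, with probability tending to one uniformly over such $\rho$, there are $i$ and $a$ such that*
$$\deg Y_a\le2\ell_*,\qquad|\langle u_i,Y_a\rangle|\ge e^{cJ}.$$

*Proof.* Let $B$ be a cap of geodesic radius $r=c_1J/\ell_*$ centered on the common boundary of the hemispheres. Let $n=\lceil C_1(J/r)^d\rceil$. The constants $c_1\le1$ and $C_1$ are chosen below, independently of $\eta$.

*Step 1: the data determine functions of $\mathcal H$ accurately on $B$.* Consider the sets $\{|P|>\tau\}\subset X$, where $P$ is a polynomial of degree less than $J$. They form a class of VC dimension $O(J^d)$. With probability tending to one, $B\cap X_+$ contains at least $cC_1J^d$ inputs. For large $C_1$, the $\varepsilon$-net theorem (Haussler and Welzl, 1987) shows that, again with probability tending to one, these inputs meet every such set that occupies half the volume of $B\cap X_+$. On this event, every such $P$ satisfies $|P|\le\max_{x_i\in B}|P(x_i)|$ on at least a quarter of $B$.

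The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a measurable subset $E$ of a convex body $Q\subset\mathbb R^d$,
$$\sup_Q|P|\le(4d|Q|/|E|)^{\deg P}\sup_E|P| .$$
In stereographic coordinates $\xi$ centered on $B$, our $P$ is a polynomial of degree at most $2J$ divided by $(1+|\xi|^2)^J$, and $|\xi|\le1$ on $B$. Hence
$$\sup_B|P|\le C_2^J\max_{x_i\in B}|P(x_i)|,\qquad C_2=C_2(d).\tag{26}$$

Given $v\in\mathcal H$, extend each $v_\ell$ to a homogeneous polynomial on $\mathbb R^{d+1}$. By Kellogg's inequality, its $J$-th derivative has norm at most $\ell^J\|v_\ell\|_\infty$ on the unit ball. This derivative vanishes for $\ell<J$. Taylor's formula at the center of $B$ and (25) give a polynomial $P$ of degree less than $J$ with
$$\sup_B|v-P|\lesssim(ec_1)^J\ell_*^{d+1}\sqrt{\mu_{\ell_*}}\,\|v\|_{\mathcal H}.$$
Take $c_1=1/(2eC_2)$. By (26) and $\ell_*\le J^3$, for large $J$ every $v\in\mathcal H$ that vanishes on the sample satisfies
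$$\sup_B|v|\le\tfrac12\sqrt{\mu_{\ell_*}}\,\|v\|_{\mathcal H}.\tag{27}$$

*Step 2: a polynomial that is small on the sample.* Let $B'\subset B\cap X_-$ be an open cap of radius $r/2$. Write $\theta$ for the geodesic distance to its center, and $x'\in\mathbb R^d$ for the orthogonal projection of $x$ onto the tangent space there. Put $D=\lfloor c_1J/800\rfloor$ and $b=\lfloor\ell_*/D\rfloor$, so that $br/2\ge200$.

The expected number of inputs in $B'$ is $O(\eta J^d)$. For small $\eta$, their number is less than $\binom{D+d}d$ with probability tending to one. Then some nonzero polynomial $q(x')$ of degree at most $D$ vanishes at all of them. Set
$$g=q(x')\Big(\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\Big)^{2D},\qquad\text{normalized so that }\|g\|_\infty=1 .$$
This is a spherical polynomial of degree at most $bD\le\ell_*$. By (24), $\|g\|_{\mathcal H}\le\mu_{\ell_*}^{-1/2}$.

For $\theta\le1/b$ the second factor is at least $2^{-D}$, so $|q|\le2^D$ there. Chebyshev's growth bound along lines gives $|q|\le(2\pi b\theta)^D$ for $\theta\ge1/b$. The second factor is at most $(\pi/(b\theta))^{2D}$. Outside $B'$ we therefore have
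$$|g|\le\big(2\pi^3/(b\theta)\big)^D\le e^{-D}.$$
Thus $|g(x_i)|\le e^{-D}$ for every $i$, while $|g|$ attains the value $1$ in $B'$.

*Step 3: interpolation.* Let $\hat g=\sum_ig(x_i)u_i$. Interpolation is an orthogonal projection in $\mathcal H$, so both $\hat g$ and $g-\hat g$ have norm at most $\mu_{\ell_*}^{-1/2}$. Applying (27) to $g-\hat g$ gives $\|\hat g\|_\infty\ge1/2$. By (25),
$$\sum_{\ell>2\ell_*}\|\hat g_\ell\|_\infty\lesssim2^{-J}\ell_*^{d+1}\to0 .$$
The addition formula gives $\sum_{\deg Y_a\le2\ell_*}|Y_a|\lesssim\ell_*^d$. So some $Y_a$ of degree at most $2\ell_*$ has $|\langle\hat g,Y_a\rangle|\gtrsim\ell_*^{-d}$. For some $i$, it follows that $|\langle u_i,Y_a\rangle|\gtrsim e^D/(n\ell_*^d)$. This exceeds $e^{D/2}$ for large $J$. ∎

### E.3 Passing to the Top Eigenfunction

We choose the density and the target at random, and fix a realization at the end.

**The density.** Let $\xi_a$ be independent and uniform on $[-1,1]$. For $0<\eta\le1$ put
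$$\psi=\mathbf 1_{X_+}+\eta\mathbf 1_{X_-}+\sum_a\epsilon_a\xi_aY_a,\qquad\epsilon_a=c'\eta\,e^{-\log^2(1+\deg Y_a)},$$
where $c'$ is so small that $\sum_a\epsilon_a|Y_a|\le\eta/2$. Let $\rho$ be the probability density proportional to $\psi/\mathcal K\psi$.

By (2), $K$ is nonnegative, and it is positive except possibly at antipodal pairs. So $\mathcal K\psi$ is smooth and lies between positive constants that do not depend on $\eta$ or $\xi$. Thus $\rho$ satisfies the hypotheses of Lemma E.1 with $c_0,C_0$ independent of $\eta$, and we fix $\eta$ as in that lemma. The density is bounded below and is smooth on each hemisphere.

By construction, $T(\mathcal K\psi)=\mathcal K(\rho\,\mathcal K\psi)$ is a multiple of $\mathcal K\psi$. By the Perron–Frobenius theorem, this positive eigenfunction is the top one. Hence $\phi_1\rho$ is a multiple of $\psi$, with a factor of order one, and
$$|\langle f_\infty,\phi_1\rangle_\rho|\asymp\Big|\sum_i\gamma_if^*(x_i)\Big|,\qquad\gamma_i=\langle u_i,\psi\rangle .$$

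On the event of Lemma E.1, select $(i,a)$ as a function of the inputs alone. Condition on the inputs and on all coordinates of $\xi$ except $\xi_a$. The conditional density of $\xi_a$ on $[-1,1]$ is proportional to $\prod_j\rho(x_j)$. Since $\epsilon_a|Y_a|\le\psi$, its logarithm is $Cn$-Lipschitz, so this density is at most $Cn$.

The weight $\gamma_i$ is affine in $\xi_a$, with slope of modulus at least $\epsilon_ae^{cJ}\ge e^{cJ-C\log^2J}$. Since $n\lesssim J^{3d}$, it follows that $|\gamma_i|\ge e^{cJ/2}$ with probability tending to one.

**The target.** Let $f^*$ be an independent centered Gaussian field with covariance $\sum_{m\ge1}e^{-\log^2m}\,\Sigma_0^{\,m}$. This covariance is smooth, so $f^*$ is almost surely smooth.

With probability tending to one, the inputs are $n^{-3}$-separated. For $m=n^7$, the Gram matrix of $\Sigma_0^{\,m}$ then has unit diagonal and off-diagonal entries at most $e^{-n/4}$. Its smallest eigenvalue is therefore at least $1/2$. Given $\xi$ and the inputs, $\sum_i\gamma_if^*(x_i)$ is Gaussian with variance at least $\frac12e^{-49\log^2n}\sum_i\gamma_i^2$.

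The term $\langle f^*,\phi_1\rangle_\rho$ does not depend on $n$. So
$$|\langle r_\infty,\phi_1\rangle_\rho|\ge e^{cJ/4}$$
with probability tending to one over $\xi$, $f^*$ and the inputs jointly.

By Fubini's theorem, the conditional probability of failure given $(\xi,f^*)$ tends to zero in mean. Along a subsequence it tends to zero almost surely. Fix a realization of $(\xi,f^*)$ for which it does and for which $f^*$ is smooth. Since $J\ge\ell_*^{1/3}\gtrsim n^{1/(3d)}$, the theorem follows. ∎
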